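# Normed Spaces Whose Metric Projections Have Piecewise Affine Selections

Claude

*Autonomous unpublished manuscript*

Finzel and Li showed that, for a polyhedral norm on $\mathbb R^n$, the metric projection onto any polyhedral set is a piecewise polyhedral multifunction and has piecewise affine selections. We study the converse. An infinite-dimensional real Banach space has a continuous piecewise affine metric selection onto every line if and only if it is the $\ell_2$-sum of a Hilbert space and a finite-dimensional space whose squared norm is quadratic on each cone of a finite polyhedral subdivision. A norm on $\mathbb R^n$ has the same piecewise Euclidean form if $k$ affine pieces suffice for every line and $n\ge k+2$. The case $k=1$ is the classical characterization of Euclidean spaces.

For a semialgebraic norm on $\mathbb R^n$, $n\ge3$, all metric projections onto polyhedral sets are piecewise polyhedral if and only if, on each cone of a finite polyhedral subdivision, the squared norm is quadratic or depends on only two linear functionals. For arbitrary norms this condition is still sufficient, but it is necessary only locally, on a dense open set.

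## 1. Introduction

Let $X$ be a real Banach space with norm $N=\|\cdot\|$. The *metric projection* onto $K\subset X$ is
$$\Pi_K(x)=\{y\in K: N(x-y)=\operatorname{dist}(x,K)\}.$$
If $\dim X\ge3$ and $\Pi_G$ has a linear selection for every one-dimensional subspace $G$, then $X$ is a Hilbert space. This goes back to Blaschke [4], Kakutani [11] and James [10]; see [1, 14], and [3, 7] for individual subspaces. Finzel and Li [8] showed that much more is possible if finitely many affine formulas are allowed. For every polyhedral norm on $\mathbb R^n$ and every polyhedral set $K$, the multifunction $\Pi_K$ is piecewise polyhedral, and its least norm selection and its continuous extremal point selections are piecewise affine. We ask which spaces admit such finite formulas for best approximation.

We need some terminology. A mapping $f$ on $X$ is *piecewise affine*, with at most $k$ pieces, if it is continuous and $f(x)\in\{f_1(x),\dots,f_k(x)\}$ for fixed continuous affine mappings $f_i$. In $\mathbb R^n$, the piecewise affine mappings are exactly those that are affine on each member of a finite polyhedral subdivision [8, Corollary 2.4]. A multifunction on $\mathbb R^n$ is *piecewise polyhedral* if its graph over each member of such a subdivision is a convex polyhedron. A *polyhedral set* in $X$ is a nonempty intersection of a closed affine subspace with finitely many closed halfspaces.

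We say that $X$ has *property* (A) if $\Pi_G$ has a piecewise affine selection for every one-dimensional subspace $G$. It has *property* $(\mathrm A_k)$ if $k$ pieces always suffice.

Unless called affine, hyperplanes are closed and contain the origin. The *chambers* of a finite family of hyperplanes are the components of the complement of its union. The norm is *quadratic* on a set if $N^2$ agrees there with a bounded quadratic form. It is *planar* on a set if $N$ agrees there with $\operatorname{dist}(\cdot,M)$ for a closed subspace $M$ of codimension two. It is *piecewise Euclidean* if it is quadratic on each chamber of some finite family of hyperplanes. Polyhedral norms are examples, with forms of rank one.

Our main result states that an infinite-dimensional space has property (A) exactly when it is the $\ell_2$-sum of a Hilbert space and a finite-dimensional piecewise Euclidean space (Theorem 6.1). No smoothness, strict convexity, separability or bound on the number of pieces is assumed. In finite dimension $n$, property $(\mathrm A_k)$ forces the norm to be piecewise Euclidean once $n\ge k+2$ (Theorem 4.1). Without this restriction, planar pieces can occur. For semialgebraic norms, quadratic and planar pieces describe exactly the spaces in which all projections onto polyhedral sets are piecewise polyhedral (Theorem 6.2).

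The closest earlier converses known to us concern a single linear piece. Soltan [15] described the convex solids with hyperplanar shadow boundaries. Ivanov, Mamaev and Nordskova [9] proved a Blaschke–Kakutani theorem for an open set of subspaces, and the alternative between quadrics and cylinders already appears there. In [9] the hypothesis concerns entire sections of the body. Here we control only parts of shadow boundaries, whose number and position vary with the direction.

Section 2 puts the selections into a normal form, and Section 3 derives the local structure of the norm. Section 4 turns this into a global description in large dimension. Section 5 shows that quadratic and planar pieces give piecewise polyhedral projections. Section 6 contains the two characterizations and examples showing the role of their hypotheses.

Finally we fix some notation. The elements of the subdifferential $\partial N(x)$ are the *normals* at $x$. The point $x$ is *smooth* if it has only one normal. The mapping $\partial N$ is norm-to-weak\* upper semicontinuous, and $N'(x;v)=\max\{\xi(v):\xi\in\partial N(x)\}$ is upper semicontinuous in $x$. In a separable space the smooth points are residual, by Mazur's theorem. See [12] for these facts. A quadratic form $Q$ is identified with its symmetric bilinear form, and $Qx$ is the functional $Q(x,\cdot)$. We often use the following observation.

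> $(*)$ Let $a,b\in X^*$, $a\ne0$, and let $\Omega$ be an open set meeting $\ker a$. If $b$ is not a multiple of $a$, then $ab<0$ on a nonempty open subset of $\Omega$.

An *open piece* of a set is a nonempty relatively open subset.

## 2. Selections for Projections onto Lines

In this section and the next, $X$ is separable, has property (A), and $\dim X\ge3$.

### 2.1. Sheets

Call $x$ *$v$-minimal* if $N(x)\le N(x+sv)$ for all real $s$, and *strictly $v$-minimal* if the inequality is strict for $s\neq0$.

**Lemma 2.1.** *For each $v\ne0$ there are distinct $\ell_1,\dots,\ell_r\in X^*$ with $\ell_i(v)=1$, and a continuous function $t_v$ with $t_v(x)\in\{\ell_1(x),\dots,\ell_r(x)\}$, such that $x-t_v(x)v$ is $v$-minimal for all $x$. Under $(\mathrm A_k)$ one can take $r\le k$.*

**Proof.** Write a piecewise affine selection as $\tau(x)v$. Restricting to lines shows that $\tau$ is Lipschitz and that $\tau_\infty(x)=\lim_{R\to\infty}\tau(Rx)/R$ exists. This limit is Lipschitz and takes its values among the linear parts of the pieces of $\tau$. By homogeneity, $\tau_\infty(x)v\in\Pi_{\mathbb Rv}(x)$. Choose $\lambda\in X^*$ with $\lambda(v)=1$ and put $t_v(x)=\tau_\infty(x-\lambda(x)v)+\lambda(x)$. ☐

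Fix these data for each $v$, and let $L_v=\bigcap_i\ker\ell_i$. The *chambers of $v$* are those of the hyperplanes $\ker(\ell_i-\ell_j)$, $i\ne j$. They are invariant under translation by $\mathbb Rv+L_v$. On each chamber $C$ the function $t_v$ equals some $\ell_i$, and we call $D=C\cap\ker\ell_i$ a *sheet* of $v$. It is a convex cone and an open piece of $\ker\ell_i$. Its points are $v$-minimal, and $D+L_v=D$.

Since $N(x-t_v(x)v)\le N(x)$, the subgradient inequality gives
$$t_v(x)\,\xi(v)\ge0\qquad\text{for }\xi\in\partial N(x).\tag{2.1}$$
Also, $t_v$ vanishes at every strictly $v$-minimal point.

**Lemma 2.2.**

(i) *Every zero of $t_v$ lies in the closure of a sheet of $v$.*

(ii) *If $t_v$ vanishes on an open piece $P$ of a hyperplane $H$, then $H=\ker\ell_i$ for some $i$, and a sheet contained in $H$ meets $P$.*

(iii) *If $N$ is not linear on an open ball $B$, then $B$ meets a sheet of $v$ for all $v$ in a nonempty open set.*

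**Proof.** The retraction $x\mapsto x-t_v(x)v$ maps each chamber onto its sheet, and the union of the chambers is dense. This proves (i).

In (ii), the hyperplanes $\ker\ell_i$ cover $P$, so one of them is $H$. Any point of $P$ outside the others and outside all $\ker(\ell_i-\ell_j)$ lies in a sheet contained in $H$.

In (iii) there are distinct unit normals $\xi,\xi'$ at points of $B$. If $\xi(v)>0>\xi'(v)$, then $t_v$ has a zero in $B$ by (2.1). Now apply (i). ☐

A convex open piece $D$ of a hyperplane $H$ is *flat* if $N=\max(a,b)$ on $D$ for some $a,b\in H^*$.

**Lemma 2.3.**

(i) *If $D$ is not flat, it contains three points such that no convex open piece of $D$ containing them is flat.*

(ii) *If $\dim L_v\ge2$, no sheet of $v$ is flat.*

**Proof.** By Mazur's theorem, $D$ is flat exactly when the Gâteaux derivative of $N|_H$ takes at most two values on $D$. This gives (i).

Suppose $N=\max(a,b)$ on a sheet containing $x$. If $\dim L_v\ge2$, there is $z\in L_v\setminus\{0\}$ with $a(z)\le0$ and $b(z)\le0$. Then $N(x+Rz)\le N(x)$ for all $R>0$, which is impossible. ☐

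### 2.2. Creases

For $\delta>0$ consider the closed set
$$S(v,\delta)=\{x: N'(x;v)\ge\delta,\ N'(x;-v)\ge\delta\}.$$
Its points are strictly $v$-minimal. The nonsmooth points of $N$ form the union of these sets, and it suffices to take $\delta$ rational and $v$ from a countable dense set.

For a hyperplane $H$, let $V(H)$ be the set of all $v$ such that some $S(v,\delta)$ contains an open piece of $H$. This set is open, because $N'(x;\cdot)$ is 1-Lipschitz. We call $H$ a *crease* if $V(H)\ne\emptyset$.

**Lemma 2.4.**

(i) *There are at most countably many creases.*

(ii) *If $H$ is not a crease, the smooth points of $N$ are dense in $H$.*

(iii) *Let $S(v,\delta)$ contain an open piece $P$ of $H$, and let $y\in P$ be a smooth point of $N|_H$. Then there is $\xi\in\partial N(y)$ such that, for each $u\in\ker\xi\setminus H$, some $S(u,\delta')$ contains a neighborhood of $y$ in $H$.*

**Proof.** First note that $V(H)\cap H=\emptyset$, since the smooth points of $N|_H$ are dense in $H$.

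Fix $v$ and $\delta$. A line with direction $v$ meets $S(v,\delta)$ at most once. So if $S(v,\delta)$ contains open pieces $P,P'$ of different hyperplanes, the open sets $P+\mathbb Rv$ and $P'+\mathbb Rv$ are disjoint. Separability gives (i). Baire's theorem in $H$ gives (ii).

For (iii), choose $\xi\in\partial N(y)$ with $\xi(v)=0$. Write $u=z+av$ with $z\in H$ and $a\ne0$. Then $\xi(z)=0$, so $N'(y;\pm z)=0$. By sublinearity and upper semicontinuity, all $y'\in P$ near $y$ satisfy
$$N'(y';\pm u)\ge N'(y';\pm av)-N'(y';\mp z)\ge |a|\delta/2.\qquad ☐$$

## 3. Local Structure of the Norm

A sheet $D\subset H$ of $v$ is a *crease sheet* if every nonzero point of $D$ has a neighborhood in $H$ contained in some $S(v,\delta)$. It is a *quadratic sheet* if there is a positive semidefinite form $Q$ of rank at least three such that $N(x)^2=Q(x,x)$ on a neighborhood of $D\setminus\{0\}$ in $X$. The central result of this section is the following.

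**Theorem 3.1.** *For every $v$ in a residual subset of $X$, each sheet of $v$ is flat, a crease sheet, or a quadratic sheet.*

### 3.1. A Local Lemma

Let $\Omega$ be open and convex. We say that $\ell\in X^*$ *governs $v$ on $\Omega$* if $\ell(v)=1$ and
$$\ell(x)\,\xi(v)\ge0\qquad\text{for }x\in\Omega,\ \xi\in\partial N(x).$$
In that case the points of $\Omega\cap\ker\ell$ are $v$-minimal, and $\ell$ vanishes on each $\Omega\cap S(v,\delta)$. By (2.1), $v$ is governed on each of its chambers.

Let $G(\Omega)$ be the union of all open sets $U\subset X$ with one of the following properties:

(R) There is $r\in X^*$ such that each $v\in U$ is governed on $\Omega$ by a multiple of $r$.

(Q) There is a bounded positive semidefinite form $Q$ of rank at least three such that each $v\in U$ is governed on $\Omega$ by a multiple of $Qv$.

Call $v$ *free* for $N$ if there is no open ball at each point of which some normal annihilates $v$. On such a ball $N$ would be constant in the direction $v$. Hence the vectors that are not free form a countable union of proper closed subspaces. We use the same notion for restrictions of $N$ to hyperplanes.

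We need a functional equation of Pexider type. Its use is modelled on proofs of the fundamental theorem of projective geometry from a few pencils of lines; compare [2]. Let $E$ be a convex open piece of a translate of $H$, and let $0\ne m\in H^*$. A function $p:E\to\mathbb R$ is *$m$-increasing* if $m(x-y)>0$ implies $p(x)\ge p(y)$.

**Lemma 3.2.** *Let $p_i$ be $m_i$-increasing for $i=1,2,3$, with $p_1+p_2=p_3$. If $m_1,m_2$ are independent and $p_2$ is not constant, then $p_1$ is affine.*

**Proof.** Translate $E$ into $H$. There are nondecreasing functions $f_i$ such that $p_i(x)=f_i(m_i(x))$ whenever $f_i$ is continuous at $m_i(x)$. Thus $f_1\circ m_1+f_2\circ m_2=f_3\circ m_3$ almost everywhere on each finite-dimensional slice of $E$ on which no $m_i$ is constant. We differentiate on such slices in the sense of distributions.

If $m_3$ were a multiple of $m_1$, differentiation along a vector in $\ker m_1\setminus\ker m_2$ would give $f_2'=0$, which is excluded. So we can differentiate along a vector in $\ker m_2\setminus\ker m_1$ and then along one in $\ker m_3\setminus\ker m_1$. This gives $f_1''=0$. ☐

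**Lemma 3.3.** *Let $v_0$ be free, and suppose that every $v$ with $\|v-v_0\|<\rho$ is governed on $\Omega$. Let $\ell_0$ govern $v_0$, and suppose that $D=\Omega\cap\ker\ell_0$ is nonempty and not flat. Then $v_0\in\operatorname{cl}G(\Omega)$.*

**Proof.** Put $H=\ker\ell_0$. We extend functionals on $H$ to $X$ by giving them the value $0$ at $v_0$.

*Step 1: a base point.* Suppose that some $S(v_0,\delta)$ contains an open piece of $D$. Every functional governing a vector near $v_0$ vanishes on this piece, so (R) holds near $v_0$ and we are done.

Otherwise, Baire's theorem gives a smooth point $x_0\in D$ of $N|_H$ that lies in no $S(v_0,\delta)$. It is $v_0$-minimal. Changing the signs of $v_0$ and $\ell_0$ if necessary, we may therefore assume $N'(x_0;v_0)=0$.

For $x\in D$ let $\Gamma(x)=\{\xi\in\partial N(x):\xi(v_0)=0\}$. The seminorm $\operatorname{dist}(\cdot,\mathbb Rv_0)\le N$ agrees with $N$ on $D$. Hence $\Gamma(x)$ consists exactly of the extended normals of $N|_H$ at $x$. In particular, $\Gamma(x_0)$ is a singleton $\{\xi_0\}$.

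Normals at points of $\Omega\cap\{\ell_0>0\}$ are nonnegative on $v_0$, and normals at $x_0$ are nonpositive on $v_0$. By weak\* compactness,
$$\xi\to\xi_0\ \text{ weak*}\qquad\text{as }x\to x_0,\quad \ell_0(x)>0,\quad \xi\in\partial N(x).\tag{3.1}$$

*Step 2: functionals on $H$.* Let $W$ be the set of $w\in H$ that are free for $N|_H$ and satisfy $\xi_0(w)>0>\alpha(w)$ for some $a\in D$ and $\alpha\in\Gamma(a)$. For $w\in W$, call $m\in H^*$ *admissible* if $m(x)\xi(w)\ge0$ for all $x\in D$ and $\xi\in\Gamma(x)$.

A nonzero admissible functional exists. Indeed, let $\ell$ govern $v_0-sw$, where $0<s<\rho/\|w\|$. Then $-\ell|_H$ is admissible. If it were zero, then $\ell=\ell_0$. This contradicts (3.1), since $\xi_0(v_0-sw)<0$.

Fix a nonzero admissible $m_w$. It is nonnegative near $x_0$. By monotonicity and upper semicontinuity of the subdifferential, it is nonpositive near $a-\varepsilon w$ for small $\varepsilon>0$. So $\ker m_w$ meets $D$. The product of two admissible functionals cannot be negative on an open piece of $D$, because $w$ is free. By $(*)$, every admissible functional is a nonnegative multiple of $m_w$. Consequently, for $0<s<\rho/\|w\|$,
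$$v_0-sw\ \text{ is governed by }\ c\,\ell_0-d\,m_w\ \text{ for some }c\in\mathbb R,\ d>0.\tag{3.2}$$

We claim that there are $w_1,w_2\in W$ with $m_{w_1},m_{w_2}$ independent. Otherwise all $m_w$ are multiples of one $m\ne0$; this includes the case $W=\emptyset$. Suppose that two distinct functionals $\xi,\xi'$ occur in the sets $\Gamma(x)$ with $x\in D\cap\{m>0\}$. Choose a free $w\in H$ with $\xi(w)>0>\xi'(w)$ and $\xi_0(w)\ne0$. One of $\pm w$ lies in $W$, and no nonzero multiple of $m$ is admissible for it. This is a contradiction. So $N$ is linear on $D\cap\{m>0\}$, and likewise on $D\cap\{m<0\}$. Then $D$ is flat, and the claim follows.

*Step 3: quotients of derivatives.* By (3.1) there are a ball $W_1\subset H$ about $w_1$, a number $\gamma>0$, and a half-ball
$$B^+=\{x:\|x-x_0\|<\varepsilon,\ \ell_0(x)>0\}\subset\Omega$$
such that the free vectors of $W_1$ belong to $W$ and
$$\xi(w)\ge\gamma,\qquad 0\le\xi(v_0)<\gamma\rho/\|w\|$$
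for all $w\in W_1\cup\{w_2\}$ and all normals $\xi$ at points of $B^+$.

The set $E=\{x/\ell_0(x):x\in B^+\}$ is a convex open piece of $v_0+H$. Choose $\xi_x\in\partial N(x)$ for each $x\in E$. The governing inequalities hold on $E$, because normals are constant along rays.

Let $w\in W\cap(W_1\cup\{w_2\})$ and put $q(x)=\xi_x(v_0)/\xi_x(w)$. If $q(x)>s>q(y)$, then $\xi_x(v_0-sw)>0>\xi_y(v_0-sw)$, and (3.2) gives $m_w(x)\le m_w(y)$. Thus $-q$ is $m_w$-increasing. If $q(y)=0$, then $q$ vanishes on $E\cap\{m_w>m_w(y)\}$, which is impossible since $v_0$ is free. So $\xi_x(v_0)>0$ on $E$, and we can define
$$p_w(x)=\xi_x(w)/\xi_x(v_0)\qquad(x\in E,\ w\in X).$$
For $w\in W\cap(W_1\cup\{w_2\})$ this function is $m_w$-increasing, and it is unbounded by (3.1).

Given $w\in W\cap W_1$, choose $w'\in\{w_1,w_2\}$ with $m_{w'}$ independent of $m_w$. Choose $\lambda>0$ with $w+\lambda w'\in W\cap W_1$; only countably many small $\lambda$ are excluded. Lemma 3.2, applied to $p_w+\lambda p_{w'}=p_{w+\lambda w'}$, shows that $p_w$ is affine.

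These vectors $w$ are dense in $W_1$, and $p_{v_0}=1$. Hence $p_w$ is affine for every $w\in X$. So there is a linear mapping $B:X\to X^*$ with
$$Bx=\xi_x/\xi_x(v_0)\qquad\text{for }x\in E.$$
It is bounded, since $\|Bx\|\le p_{w_1}(x)/\gamma$ on $E$. Put $b(x,u)=(Bx)(u)$. Then $b(\cdot,v_0)=\ell_0$, and $b(\cdot,w_i)$ restricts on $H$ to a nonzero multiple of $m_{w_i}$. Therefore $B$ has rank at least three.

*Step 4: integration.* On the open cone generated by $E$, the mapping $x\mapsto N(x)Bx/b(x,x)$ is a continuous selection of $\partial N$. So $\log N$ has derivative $Bx/b(x,x)$ there. Let $\sigma$ be the symmetric part of $b$. Symmetry of the second derivative gives the classical integrability condition
$$\big(b(w,u)-b(u,w)\big)\,b(x,x)=\sigma(x,w)\,b(x,u)-\sigma(x,u)\,b(x,w).$$
If the alternating part of $b$ were nonzero, it would be a multiple of $\sigma x\wedge Bx$ for every $x$ in the cone. All these $Bx$ would then lie in one two-dimensional space, contrary to the rank bound.

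Thus $b$ is symmetric, and $N(x)^2=Q(x,x)$ on $B^+$ for a positive multiple $Q$ of $b$. By convexity, $Q$ is positive semidefinite. Moreover $Q(v_0,v_0)>0$.

For $y\in B^+$ put $v_y=v_0-Q(y,v_0)\,y/Q(y,y)$. Then $Q(y,v_y)=0$, and $v_y\to v_0$ as $y\to x_0$. For $y$ near $x_0$ and $v$ near $v_y$, the hyperplane $\ker Qv$ meets $B^+$. A functional $\ell$ governing $v$ satisfies $\ell\cdot Qv\ge0$ on $B^+$, so it is a multiple of $Qv$ by $(*)$. Hence $v_y\in G(\Omega)$. ☐

### 3.2. Generic Directions

Let $\mathcal O$ be a countable family of open convex sets such that every finite subset of an open convex set $C$ lies in a member of $\mathcal O$ contained in $C$. Neighborhoods of rational radius of polytopes with vertices in a countable dense set will do.

Let $A(\Omega,j)$ be the set of vectors governed on $\Omega$ by a functional of norm at most $j$. It is closed by weak\* compactness. Call $v$ *generic* if it is free and lies on the boundary of none of the sets $A(\Omega,j)$ and $G(\Omega)$, where $\Omega\in\mathcal O$ and $j\in\mathbb N$. These boundaries are nowhere dense, so the generic vectors are residual.

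**Proof of Theorem 3.1.** Let $v$ be generic, let $D=C\cap\ker\ell$ be a sheet that is not flat, and let $0\ne x\in D$. By Lemma 2.3 there is $\Omega\in\mathcal O$ with $x\in\Omega\subset C$ such that $D\cap\Omega$ is not flat. The vector $v$ lies in some $A(\Omega,j)$, hence in its interior. By Lemma 3.3 it lies in $\operatorname{cl}G(\Omega)$, hence in $G(\Omega)$. So (R) or (Q) holds on a neighborhood $U$ of $v$. By $(*)$ and freeness, $\ell$ is the only functional governing $v$ on $\Omega$.

In case (R), each nonzero $y\in D\cap\Omega$ is $u$-minimal for all $u\in U$. Taking $u=v\mp\delta y/N(y)$ with a small fixed $\delta$ gives $N'(y;\pm v)\ge\delta$.

In case (Q), let $y\in D\cap\Omega$ with $Qy\ne0$. Since $Q(y,v)=0$, the hyperplane $\ker Qy'$ meets $U$ for all $y'$ near $y$. Every normal $\xi$ at $y'$ satisfies $Q(y',u)\xi(u)\ge0$ for $u\in U$. By $(*)$ it follows that $\xi=N(y')Qy'/Q(y',y')$. Hence $N^2$ is a constant multiple of $Q$ near $y$.

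Now $\ker Q$ has codimension at least two in $\ker\ell$. So these points $y$ form a connected dense subset of $D\cap\Omega$, and the constant is the same for all of them. By continuity the identity also holds at $x$. Thus $Qx\ne0$, and $x$ is one of these points.

The two local alternatives are mutually exclusive and open in the connected set $D\setminus\{0\}$. In the second, the form is locally constant. So $D$ is a crease sheet or a quadratic sheet. ☐

### 3.3. Finite-Dimensional Spaces

The crease sheets could conceivably be dense. To deal with this we also use directions that are not generic.

**Proposition 3.4.** *Let $\dim X<\infty$, and let $\Omega_0\neq\emptyset$ be an open set such that $N$ is linear on no open piece of $\Omega_0$. Then $\Omega_0$ meets a flat sheet of some vector or a quadratic sheet of a generic vector.*

**Proof.** We shall choose a smooth point $x_0\in\Omega_0$ that lies in no crease; such points are residual. Write $\xi_0$ for its normal, $Z=\ker\xi_0$, and $F=\{x:N(x)=\xi_0(x)\}$. The convex cone $F$ has no interior points, since otherwise it would have some in $\Omega_0$. For $v\in Z\setminus\operatorname{span}F$, every point of $F$ is strictly $v$-minimal. These $v$ form a dense open subset of $Z$.

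*Case 1: $N=\operatorname{dist}(\cdot,M)$ on an open piece of $\Omega_0$, where $\operatorname{codim}M=2$.* Take $x_0$ in this piece. Then $H=M+\mathbb Rx_0$ is not a crease, and $F$ contains a neighborhood of $x_0$ in $H$. In particular, $\operatorname{span}F=H$.

Choose a sequence of smooth points of $N$ that is dense in $H$. Choose $v\in Z\setminus H$ annihilated by none of their normals other than $\pm\xi_0$. By Lemma 2.2(ii), a sheet $D\subset H$ of $v$ meets $\Omega_0$. Points of our sequence that lie in $D$ are $v$-minimal, so their normals are $\pm\xi_0$. Hence $N=|\xi_0|$ on $D$, and $D$ is flat.

*Case 2: $N$ is planar on no open piece of $\Omega_0$.* Suppose the conclusion fails. By Lemma 2.2(iii) and Theorem 3.1, every ball in $\Omega_0$ meets a crease sheet. So there is a dense sequence $(y_j)$ in $\Omega_0$, with creases $H_j=\ker r_j\ni y_j$ and normals $\xi_j$ as in Lemma 2.4(iii).

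The points having a normal in $\operatorname{span}\{\xi_j,r_j\}$ form a closed set on which $N$ is planar. We can therefore choose $x_0$ outside all these sets. Then $\xi_0,\xi_j,r_j$ are independent for each $j\ge1$.

For $\Omega\in\mathcal O$ and $i\in\mathbb N$, consider the closed set of $v\in Z$ governed on $\Omega$ by some $\ell$ with $\|\ell\|\le i$ and $\ell(x_0)=0$. Choose $v_0\in Z\setminus\operatorname{span}F$ outside the boundaries, relative to $Z$, of all these sets.

Since $t_{v_0}(x_0)=0$, the point $x_0$ is in the closure of a sheet $D=C\cap\ker\ell_0$ of $v_0$. This sheet meets $\Omega_0$, so it is not flat. Choose $\Omega\in\mathcal O$ inside $C$ such that $D\cap\Omega$ meets $\Omega_0$ and is not flat. By the choice of $v_0$, it has a convex open neighborhood $U$ in $Z$ such that each $v\in U$ is governed on $\Omega$ by some $\ell_v$ with $\ell_v(x_0)=0$.

Suppose all $\ell_v$ are multiples of $\ell_0$. Then the normal at any smooth point in $D\cap\Omega$ annihilates $U$, so it equals $\pm\xi_0$. These points are dense in $D\cap\Omega$, because $\ker\ell_0$ contains $x_0$ and is not a crease. So $D\cap\Omega$ is flat, a contradiction.

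Hence, by $(*)$, there are $v\in U$ and $y_j\in\Omega$ with $\ell_0(y_j)\ell_v(y_j)<0$. Then $\xi_j(v_0)\xi_j(v)\le0$, so $U$ meets $\ker\xi_j$. By independence, there is $u\in U\cap\ker\xi_j$ outside $H_j$. Lemma 2.4(iii) shows that $\ell_u$ vanishes on an open piece of $H_j$. Thus $x_0\in\ker\ell_u=H_j$, contrary to the choice of $x_0$. ☐

**Corollary 3.5.** *Let a norm on $\mathbb R^n$, $n\ge3$, have property (A). Then every nonempty open set contains either an open ball on which the norm is quadratic or an open piece of a hyperplane on which it is linear. If the norm is strictly convex, it is locally quadratic on a dense open set.*

## 4. Spaces of Large Dimension

We now pass from the local description to a finite global one.

**Theorem 4.1.** *Suppose that*

(a) *$X$ is infinite-dimensional and has property (A), or*

(b) *$X$ has property $(\mathrm A_k)$ and finite dimension $n\ge k+2$.*

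*Then the norm is piecewise Euclidean. In case (b), at most $k$ different quadratic forms occur.*

Until the last part of the proof we assume that $X$ is separable. In both cases $\dim L_v\ge2$ for all $v\neq0$, so there are no flat sheets.

Let $\mathcal Q$ be the set of forms belonging to quadratic sheets of generic vectors. Let $\mathcal R$ be the set of hyperplanes spanned by crease sheets of generic vectors. For $Q\in\mathcal Q$ put $O_Q=\operatorname{int}\{x:N(x)^2=Q(x,x)\}$, and let $O$ be the union of these sets. Passing to limits gives
$$Qx/N(x)\in\partial N(x)\qquad\text{for }0\ne x\in\operatorname{cl}O_Q.\tag{4.1}$$

**Lemma 4.2.** *The set $\mathcal Q$ is finite. In case (b) it has at most $k$ elements.*

**Proof.** The open sets $O_Q$ are disjoint, so $\mathcal Q$ is countable. Each $O_Q$ contains an affine line, because sheets are invariant under $L_v$. Its direction $z_Q$ satisfies $Qz_Q\ne0$, since $N$ is unbounded on the line.

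Choose a generic $u$ such that $Q(z_Q,u)\ne0$ for all $Q\in\mathcal Q$, and such that $Qu,Q'u$ are independent whenever $Q,Q'\in\mathcal Q$ are not proportional. Each condition excludes a closed nowhere dense set. For the second one, note that two operators of rank at least two whose values are dependent on an open set are proportional.

Now $\ker Qu$ meets $O_Q$, and $Q(u,u)>0$. The points of $O_Q\cap\ker Qu$ are therefore strictly $u$-minimal. By Lemma 2.2(ii) and Theorem 3.1, $\ker Qu$ contains a quadratic sheet of $u$ with form $Q$.

The closure of this sheet contains $L_u$, so $Q(z,z)=N(z)^2$ on $L_u$. Hence proportional members of $\mathcal Q$ are equal. Thus $Q\mapsto\ker Qu$ maps $\mathcal Q$ injectively into the set of hyperplanes $\ker\ell_i$ belonging to $t_u$. ☐

**Lemma 4.3.** *Every nonsmooth point $y\ne0$ lies in a member of $\mathcal R$.*

**Proof.** The vectors $v$ with $N'(y;\pm v)>0$ form a nonempty open set. Choose a generic one such that $Q(y,v)\ne0$ whenever $Q\in\mathcal Q$ and $Qy\ne0$. Then $t_v(y)=0$, so $y$ is in the closure of a sheet of $v$. If that sheet were quadratic, its form would satisfy $Q(y,v)=0$ and $Q(y,y)=N(y)^2>0$. This is excluded, so it is a crease sheet. ☐

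**Lemma 4.4.** *In case (b), $O$ is dense and $\mathcal R$ is finite.*

**Proof.** Suppose that $N$ equals a linear functional $\xi$ on a nonempty open set. Then $F=\{x:N(x)=\xi(x)=1\}$ is a convex body in the affine hyperplane $\{\xi=1\}$. Since $F$ is bounded, it has smooth relative boundary points $y_1,\dots,y_{n-1}$ whose outer normals $\nu_j\in(\ker\xi)^*$ are independent. Choose $u\in\ker\xi$ with all $\nu_j(u)>0$. Fix $e\in F$ and put $v_\varepsilon=u-\varepsilon e$ for $\varepsilon>0$.

Let $y$ be a relative boundary point of $F$ close to some $y_j$. Then $y+su\notin F$ for $s>0$. Put $s_\varepsilon=-t_{v_\varepsilon}(y)$. We have
$$1\ge N(y+s_\varepsilon v_\varepsilon)\ge\xi(y+s_\varepsilon v_\varepsilon)=1-\varepsilon s_\varepsilon .$$
So $s_\varepsilon$ is nonnegative and stays bounded as $\varepsilon\to0$. Every limit point $s$ satisfies $y+su\in F$. Hence $s_\varepsilon\to0$.

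The zeros of $t_{v_\varepsilon}$ lie in $k$ hyperplanes, and these converge along a sequence $\varepsilon\to0$. The limit hyperplanes cover the relative boundary of $F$ near each $y_j$. Therefore each of the $n-1$ distinct affine tangent hyperplanes of $F$ at the $y_j$ is the trace of a limit hyperplane. This gives $n-1\le k$, a contradiction.

So $N$ is linear on no nonempty open set, and $O$ is dense by Proposition 3.4. A nonsmooth point $y\neq0$ must then lie in the closures of two different sets $O_Q$. Hence every member of $\mathcal R$ lies in the zero set of the nonzero polynomial $\prod_{Q\ne Q'}(Q-Q')(x,x)$. That set contains only finitely many hyperplanes. ☐

**Lemma 4.5.** *In case (a), $O$ is dense and $\mathcal R$ is finite.*

**Proof.** Suppose that $\mathcal R$ contains distinct hyperplanes $H_j=\ker r_j$, $j\in\mathbb N$. We shall find a vector lying in infinitely many $V(H_j)$, which contradicts Lemma 2.2(ii).

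We choose unit functionals $\xi_j$ and unit vectors $z_j$ inductively. Take a point $x$ in a crease sheet of some $v$ that spans $H_j$. Choose $z_j\in L_v$ annihilated by $\xi_i$ and $r_i$ for all $i<j$. Note that $r_j(z_j)=0$. Apply Lemma 2.4(iii) at a smooth point $y$ of $N|_{H_j}$ in this sheet, close to $x+Rz_j$. The resulting normal $\xi_j$ satisfies $R\xi_j(z_j)\ge R-2N(y-Rz_j)$. For large $R$ we obtain
$$\xi_j(z_j)\ge\tfrac12,\qquad \ker\xi_j\setminus H_j\subset V(H_j).$$

Let $\eta$ be a weak\* cluster point of $(\xi_j)$ and put $Z=\ker\eta$, allowing $Z=X$. We claim that, for all but finitely many $j$,
$$\|\xi_j|_Z\|=\operatorname{dist}(\xi_j,\mathbb R\eta)\ge\tfrac18,\qquad r_j\notin\operatorname{span}\{\xi_j,\eta\}.\tag{4.2}$$
If the inequality failed for two indices $i<j$, then $\operatorname{dist}(\xi_j,\mathbb R\xi_i)<\frac18+\frac97\cdot\frac18<\frac12$. Evaluation at $z_j$ rules this out.

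If the second condition fails for $i<j$, then $\eta$ is a nonzero element of both $\operatorname{span}\{\xi_i,r_i\}$ and $\operatorname{span}\{\xi_j,r_j\}$. Evaluation at $z_j$ shows that $\eta$ is a multiple of $r_j$. This can happen for only one $j$. So (4.2) holds.

For $u\in Z$ we have $\liminf|\xi_j(u)|=0$. By (4.2), for large $j$, the distance from $u$ to $Z\cap\ker\xi_j$ is at most $8|\xi_j(u)|$, and $H_j$ does not contain this subspace. Hence, for every $J$, the set $Z\cap\bigcup_{j\ge J}V(H_j)$ is open and dense in $Z$. Baire's theorem gives the required vector. Thus $\mathcal R$ is finite.

By Lemma 2.2(iii) and Theorem 3.1, an open ball that avoids the members of $\mathcal R$ meets $O$ unless $N$ is linear on it. It remains to exclude that $F=\{x:N(x)=\xi(x)\}$ has interior points for some $\xi\in X^*$.

Suppose it does, and let $C$ be a chamber of $\mathcal R$ meeting $\operatorname{int}F$. Since $C$ contains an affine line and $F$ does not, $C\not\subset F$. Remove from $C$ the origin and the finitely many subspaces $\{y:Qy\in\mathbb R\xi\}$, $Q\in\mathcal Q$. They have codimension at least two, so the remainder is connected and dense in $C$. It therefore contains a boundary point $y$ of $F$.

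The norm is linear on no ball about $y$, so $y\in\operatorname{cl}O_Q$ for some $Q$. By (4.1), $\xi$ and $Qy/N(y)$ are distinct normals at $y$. This contradicts Lemma 4.3. ☐

**Proof of Theorem 4.1.** First let $X$ be separable. We argue as in [8, Lemma 2.1 and Corollary 2.6]. For each pair $Q\ne Q'$ in $\mathcal Q$, add to $\mathcal R$ a hyperplane containing $\ker(Q-Q')$. Let $C$ be a chamber of the resulting finite family.

On $C\setminus\{0\}$ the norm is smooth by Lemma 4.3, so its normal is weak\* continuous. Since $O$ is dense, (4.1) shows that the normal at $x$ is $Qx/N(x)$ for exactly one $Q\in\mathcal Q$. By connectedness, $Q$ does not depend on $x$. Hence $N(x)^2=Q(x,x)$ on $C$. Lemma 4.2 gives the bound in case (b).

Now let $X$ be nonseparable. Every closed separable infinite-dimensional subspace $Y$ inherits (A), so $N|_Y$ is quadratic on the chambers of a finite family of hyperplanes of $Y$. The common members of two such families again form such a family, because finitely many closed subspaces of codimension two cannot disconnect an open convex set. So there is a smallest family $\mathcal H(Y)$.

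If $Y\subset Y'$, the proper traces of the members of $\mathcal H(Y')$ form such a family for $Y$. Hence $|\mathcal H(Y)|\le|\mathcal H(Y')|$. Any sequence of separable subspaces lies in a separable subspace, so this cardinality attains a maximum at some $Y_0$.

For $Y_0\subset Y\subset Y'$, taking traces is then a bijection from $\mathcal H(Y')$ to $\mathcal H(Y)$. The functionals defining $\mathcal H(Y_0)$ thus extend compatibly to linear functionals on $X$. They are bounded, since they are bounded on every separable subspace. In the same way, on each chamber of their kernels the forms on the subspaces $Y$ are compatible and define a bounded form on $X$. ☐

## 5. Piecewise Polyhedral Metric Projections

In this section we extend [8, Theorem 5.3] beyond polyhedral norms. For quadratic pieces, the first step of the proof is a standard fact about piecewise linear-quadratic functions [13, Proposition 12.30]. The second step uses the idea of Brown's property (P) [6].

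**Theorem 5.1.** *Suppose that a norm on $\mathbb R^n$ is quadratic or planar on each chamber of a finite family of hyperplanes. Then $\Pi_K$ is piecewise polyhedral for every polyhedral set $K$.*

**Proof.** On each closed chamber $C$, the norm equals a seminorm $g_C$ of the form $\sqrt{Q(x,x)}$ or $\operatorname{dist}(x,M)$.

*Step 1: the graph is a finite union of polyhedra.* Let $g$ be such a seminorm and $T$ a polyhedral cone. We claim that
$$\{z:g'(z;e)\ge0\text{ for all }e\in T\}$$
is a finite union of polyhedra. In the quadratic case it is given by the inequalities $Q(z,e)\ge0$ for the generators $e$ of $T$.

In the planar case, pass to the normed plane $\mathbb R^n/M$. By separation, the condition says that some normal at the image of $z$ is nonnegative on the image of $T$. The unit functionals with this property form at most two closed connected sets. Hence so do the points of the unit circle at which they are normals. The cone over these arcs is a finite union of polyhedral cones, which proves the claim.

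Let $T_K$ and $T_C$ denote tangent cones. A point $y\in K$ belongs to $\Pi_K(x)$ exactly when, for each closed chamber $C$ containing $z=x-y$,
$$g_C'(z;e)\ge0\qquad\text{for all }e\in T_C(z)\cap(-T_K(y)).$$
The tangent cones are constant on the relative interiors of faces. So the graph of $\Pi_K$ is a finite Boolean combination of polyhedra. Being closed, it is a finite union of polyhedra.

*Step 2: $\Pi_K$ is Hausdorff continuous.* The multifunction is locally bounded and has closed graph, so it suffices to prove lower semicontinuity. Let $x_j\to x$, $y\in\Pi_K(x)$ and $y_j\in\Pi_K(x_j)$. Passing to a subsequence, assume $y_j\to y'\in\Pi_K(x)$. We may suppose $e=y-y'\ne0$.

The norm is constant and positive on the segment of points $z_\theta=x-y'-\theta e$, $0<\theta<1$. For all but finitely many $\theta$, each closed chamber $C$ containing $z_\theta$ contains a subsegment about $z_\theta$. Fix such a $\theta$.

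If $g_C$ is quadratic, then $Q(e,e)=0$, so $Qe=0$. If $g_C$ is planar, then either $e\in M$, or $g_C$ agrees near $z_\theta$ with a linear functional annihilating $e$. So $N$ is constant in the direction $e$ near $z_\theta$, and all points near $z_\theta$ are $e$-minimal. In particular, $N(x_j-y_j-\theta e)\le N(x_j-y_j)$ for large $j$.

Also $y_j+\theta e\in K$ for large $j$, because every constraint active at $y'+\theta e$ annihilates $e$. Thus $y_j+\theta e\in\Pi_K(x_j)$. Letting $\theta\to1$ gives $\operatorname{dist}(y,\Pi_K(x_j))\to0$.

*Step 3: the subdivision.* Write the polyhedra of Step 1 as $\{(x,y):A^ix+B^iy\le b^i\}$. Let $\mathcal A$ consist of the rows of all $B^i$ and their negatives.

The convex set $\Pi_K(x)$ is a finite union of polytopes defined by rows in $\mathcal A$, and those of full dimension in $\Pi_K(x)$ already cover it. Its affine hull is the affine hull of one of these, and each of its facets contains a facet of one of these. Therefore
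$$\Pi_K(x)=\{y:\langle a,y\rangle\le h_a(x)\text{ for }a\in\mathcal A\},\qquad h_a(x)=\max_{y\in\Pi_K(x)}\langle a,y\rangle .$$
Each $h_a$ is continuous by Step 2. The maximum is attained at a vertex of one of the polytopes, and these vertices are given by finitely many affine mappings of $x$. So $h_a$ is piecewise affine. By [8, Corollary 2.4], there is a polyhedral subdivision on whose members all $h_a$ are affine. Over each member the graph of $\Pi_K$ is a convex polyhedron. ☐

Finzel and Li proved that a piecewise polyhedral multifunction with polyhedral domain has a piecewise affine selection of least Euclidean norm. It also has a piecewise affine extremal point selection through any prescribed extremal point of one of its values [8, Theorems 3.3, 3.7 and 4.4]. This gives the following consequence.

**Corollary 5.2.** *Under the hypothesis of Theorem 5.1, the least norm selection of $\Pi_K$ is piecewise affine. Every extremal point of every $\Pi_K(x)$ is the value at $x$ of a piecewise affine extremal point selection.*

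## 6. Characterizations and Examples

### 6.1. Infinite-Dimensional Spaces

We write $Y\oplus_2E$ for the direct sum with $\|(y,e)\|^2=\|y\|^2+\|e\|^2$.

**Theorem 6.1.** *For an infinite-dimensional real Banach space $X$ the following are equivalent.*

(i) *The metric projection onto every one-dimensional subspace has a piecewise affine selection.*

(ii) *The metric projection onto every polyhedral set, in particular onto every closed subspace, has a piecewise affine selection.*

(iii) *$X$ is linearly isometric to $Y\oplus_2E$, where $Y$ is a Hilbert space and $E$ is a finite-dimensional space with a piecewise Euclidean norm.*

*In particular, (i) implies that $X$ is isomorphic to a Hilbert space.*

**Proof.** Clearly (ii) implies (i).

Assume (i). By Theorem 4.1, $N^2$ is given by forms $Q_1,\dots,Q_m$ on the chambers of finitely many hyperplanes. Let $L$ be the intersection of these hyperplanes. It lies in the closure of every chamber, so all $Q_j$ agree with $N^2$ on $L$. Thus $L$ is a Hilbert space, and $Q_j-Q_1$ maps $L$ into its annihilator, which is finite-dimensional. Hence
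$$Y=\{z\in L:Q_jz=Q_1z\text{ for all }j\}$$
is closed and of finite codimension.

Put $E=\{e:Q_1(e,z)=0\text{ for all }z\in Y\}$. The Riesz representation theorem gives $X=Y\oplus E$. The chambers are invariant under $Y$. So for $z\in Y$ and $e\in E$ in the $j$-th closed chamber,
$$N(z+e)^2=Q_j(z+e,z+e)=N(z)^2+N(e)^2 .$$
The restriction of $N$ to $E$ is piecewise Euclidean. This proves (iii).

Assume (iii). After a translation, $K$ is the subset of a closed subspace $Z$ defined by finitely many inequalities $a_i\le b_i$. The subspace $G=Z\cap Y\cap\bigcap_i\ker a_i$ has finite codimension in $Z$. So we can write
$$X=G\oplus_2Y_1\oplus_2E',\qquad K=G+K',$$
where $E'$ is the $\ell_2$-sum of $E$ and a finite-dimensional Euclidean space, and $K'\subset E'$ is polyhedral. Then $\Pi_K(g+y+e)=g+\Pi_{K'}(e)$. The norm of $E'$ is piecewise Euclidean, so Corollary 5.2 gives (ii). ☐

### 6.2. Semialgebraic Norms

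A norm on $\mathbb R^n$ is *semialgebraic* if its unit ball is a semialgebraic set. We use two standard facts [5]: sets defined from semialgebraic sets by first-order formulas are semialgebraic, and every semialgebraic set has a finite stratification into connected analytic manifolds.

**Theorem 6.2.** *For a norm on $\mathbb R^n$, $n\ge3$, consider the following statements.*

(i) *The norm is quadratic or planar on each chamber of a finite family of hyperplanes.*

(ii) *$\Pi_K$ is piecewise polyhedral for every polyhedral set $K$.*

(iii) *For every one-dimensional subspace $G$, $\Pi_G$ is Hausdorff continuous and has a piecewise affine selection.*

(iv) *Every point of a dense open set has a neighborhood on which the norm is quadratic or planar.*

*Then* (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). *If the norm is semialgebraic, then* (i), (ii) *and* (iii) *are equivalent.*

**Proof.** Theorem 5.1 gives (i) ⇒ (ii). A piecewise polyhedral multifunction with domain $\mathbb R^n$ is Lipschitz continuous and has a piecewise affine selection [8, Section 1 and Theorem 4.4]. This gives (ii) ⇒ (iii).

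Assume (iii). Suppose that $N$ equals a linear functional $\xi$ near a point $z\ne0$ in a hyperplane $H$. For $0\neq e\in M=H\cap\ker\xi$, the segment $\Pi_{\mathbb Re}(z)$ has $0$ in its relative interior. By continuity, all points near $z$ are $e$-minimal. Applying this to a basis of $M$ shows that $N=\operatorname{dist}(\cdot,M)$ near $z$. Now (iv) follows from Corollary 3.5.

Assume in addition that $N$ is semialgebraic. Let $O_1$ be the set of points near which $N$ is quadratic. Let $O_2$ be the set of points outside $\operatorname{cl}O_1$ near which $N$ is planar. Label a point of $O_1$ by its form $Q$, and a point of $O_2$ by its subspace $M$. The latter is unique, because $N$ is not linear nearby. The labels are locally constant.

By (iv), the complement $\Sigma$ of $O_1\cup O_2$ is a closed semialgebraic set of dimension less than $n$. We claim that each $(n-1)$-dimensional stratum $S$ of $\Sigma$ lies in a hyperplane.

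Suppose not. By analyticity, every open piece of $S$ spans $\mathbb R^n$. Choose a small open set $U\not\ni0$ such that $\Sigma\cap U=S\cap U$ divides $U$ into two connected sides. On these sides $N$ equals the seminorms $g_1,g_2$ given by the labels. Each $g_i$ is $C^1$ outside finitely many hyperplanes, so we may assume that both are $C^1$ on $U$.

On $S\cap U$ both gradients are normals of $N$. If they differ somewhere, they have opposite signs on some $v$, and $t_v$ vanishes on an open piece of $S$. This piece is covered by finitely many hyperplanes, which is impossible. So $\nabla g_1=\nabla g_2$ on $S\cap U$. There are three cases.

- *The labels are forms $Q_1,Q_2$.* Then $Q_1x=Q_2x$ on a spanning set. So $Q_1=Q_2$ and $U\subset O_1$, a contradiction.
- *The labels are subspaces $M_1,M_2$.* If they are equal, then $U\subset O_2$, a contradiction. Otherwise the common gradient annihilates $M_1+M_2$, so it is locally constant on $S\cap U$. Then $N$ is linear on the convex cone generated by an open piece of $S\cap U$. This cone has interior points in $U$, although $U$ does not meet $O_1$.
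- *The labels are $M$ and $Q$.* Then $Qx$ annihilates $M$ for $x$ in a spanning set, so $M\subset\ker Q$. Hence $N=\operatorname{dist}(\cdot,M)$ on $U$. Whether a point of $U$ lies in $\Sigma$ then depends only on its ray in $\mathbb R^n/M$. So $S\cap U$ contains an open piece of a hyperplane, a contradiction.

This proves the claim. Take the finitely many hyperplanes containing these strata. In each of their chambers, $\Sigma$ has dimension at most $n-2$ and so does not disconnect it. The label is therefore constant on the chamber outside $\Sigma$, and (i) follows by continuity. ☐

### 6.3. Examples

The first example shows that planar pieces occur in every finite dimension.

**Example 6.3.** *For $1\le p<\infty$, the norm $(\|x\|_1^p+\|y\|_\infty^p)^{1/p}$ on $\mathbb R^a\times\mathbb R^b$, $a,b\ge1$, satisfies the hypothesis of Theorem 5.1.*

Indeed, on an open cone where $\|x\|_1$ and $\|y\|_\infty$ are linear, the norm is constant along their common kernel $M$. By convexity it equals $\operatorname{dist}(\cdot,M)$ there.

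The next example shows that Hausdorff continuity cannot be omitted from Theorem 6.2(iii).

**Example 6.4.** *The semialgebraic norm $\sqrt{x_1^2+x_2^2}+|x_3|$ on $\mathbb R^3$ has property $(\mathrm A_3)$, but it is quadratic or planar on no nonempty open set.*

**Proof.** For $v=(0,0,1)$ take $t_v(x)=x_3$. Otherwise we may rotate and scale so that $v=(1,0,c)$. Take $t_v(x)=x_1$ if $c=0$, and $t_v(x)=x_3/c$ if $|c|\ge1$. If $0<|c|<1$, differentiation shows that $N(x-tv)$ is minimized at the median of
$$x_3/c,\qquad x_1-\kappa x_2,\qquad x_1+\kappa x_2,\qquad\text{where }\kappa=|c|/\sqrt{1-c^2}.$$
On every nonempty open set the normals span $\mathbb R^3$, and $N^2$ is not a polynomial. ☐

Finally, in Theorem 6.2, (ii) does not imply (i) for arbitrary norms.

**Example 6.5.** *There is a smooth, strictly convex norm on $\mathbb R^3$ for which $\Pi_K$ is a piecewise affine mapping for every polyhedral set $K$, but Theorem 6.2(i) fails.*

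**Proof.** Let $\beta\ne0$ be a $C^1$ function on $\mathbb R^2$, supported in the open unit disc, that is a polynomial of degree at most two on each cell of a finite arrangement of affine lines. A rescaled Zwart element [16] has these properties. For $j\ge2$ put
$$b_j(x)=x_1^2\,\beta\big(8^j(x_2/x_1-2^{-j}),\ 8^j(x_3/x_1-4^{-j})\big),$$
with $b_j(x)=0$ when $x_1=0$.

Then $\nabla b_j$ is continuous and piecewise linear. It vanishes outside the double cone $\Gamma_j$, with the origin removed, over the closed disc of radius $8^{-j}$ about $(1,2^{-j},4^{-j})$ in $\{x_1=1\}$. These cones are disjoint.

A nonzero linear functional has absolute value at least $c\,4^{-j}$ at $(1,2^{-j},4^{-j})$, for some $c>0$ and all large $j$. Hence each hyperplane meets only finitely many $\Gamma_j$.

Choose $\varepsilon_j>0$ with $\sum\varepsilon_j\operatorname{Lip}(\nabla b_j)\le\frac12$, and put
$$q(x)=\tfrac12\|x\|_2^2+\sum_j\varepsilon_jb_j(x).$$
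This function is even, 2-homogeneous, $C^1$ and strongly convex. So $N=\sqrt{2q}$ is a smooth, strictly convex norm. The mapping $x\mapsto x+\varepsilon_j\nabla b_j(x)$ is a bijection fixing every point outside $\Gamma_j$. Therefore $\nabla q(\Gamma_j)=\Gamma_j$.

The projection $\Pi_K$ is single-valued and continuous. Let $y=\Pi_K(x)$ lie in the relative interior of a face $F$ of positive dimension. Then $\nabla q(x-y)$ is orthogonal to $F$, so it lies in a hyperplane depending only on $F$. Thus, for given $F$, only finitely many $\Gamma_j$ can contain $x-y$. It follows that $\nabla q(x-y)=A(x-y)$ for one of finitely many positive definite matrices $A$. So $y$ is the $A$-orthogonal projection of $x$ onto the affine hull of $F$. Together with the vertices of $K$, this gives finitely many affine formulas for $\Pi_K$.

The norm is nowhere planar, because it is strictly convex. Any finite family of hyperplanes misses some $\Gamma_j$. On a chamber containing one half of $\Gamma_j$, the function $q$ equals $\frac12\|x\|_2^2$ on an open set but not everywhere. So the norm is not quadratic on that chamber. ☐

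**Remark 6.6.** Examples 6.3 and 6.4 show that Theorem 4.1(b) needs some restriction on the dimension. The bound $n\ge k+2$ is optimal for $k=1$, since every normed plane has property $(\mathrm A_1)$. We do not know the optimal bound for $k\ge2$, and we do not classify the finite-dimensional spaces that are only assumed to have property (A).
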